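# How Long Can an Activation Delay Rank Collapse in Nonnegative Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse has been proposed as a measure of oversmoothing in graph neural networks (GNNs). For nonnegative weights, its proof treats the activation as a further source of contraction, which suggests that nonlinear networks collapse at least as early as linear ones. We show that this is false and determine the largest possible delay. We consider positive inputs, nonnegative weights, row-stochastic aggregation, and entrywise order-preserving subhomogeneous activations. Suppose that aggregation on $N$ nodes mixes, entry by entry, to the uniform distribution in $T\ge2$ steps. Then the largest possible numerical rank at depth $1+k(T-1)$, $k\ge1$, is $N^{2^{1-k}}$, up to a factor depending only on $T$. It is attained by tanh networks with layer-dependent scalar weights, on weighted directed graphs where every linear network has rank at most one at depth $T$. For fixed $T$, the worst-case collapse depth is therefore $(T-1)\log_2\log_2N+O(1)$. A delay of order $\log\log N$ also occurs with mean aggregation on dense unweighted undirected graphs. For the effective rank, a hard-tanh example shows that the worst-case depth is exponentially larger: it is $\Theta(\log N)$ for fixed $T$ and $N$ a power of four.

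## 1 Introduction

Message-passing GNNs alternate between averaging over neighbours and transforming the features. Repeated averaging makes the features of different nodes alike, an effect known as oversmoothing. Early analyses measured it by energies whose decay requires bounds on the weights (Oono & Suzuki, 2020; Cai & Wang, 2020; Wu et al., 2023). Later work identified loss of rank as a description that does not depend on scale (Roth & Liebig, 2023).

Zhang, Deidda, Higham and Tudisco (2026) showed experimentally that the numerical and effective ranks follow the accuracy of trained networks at moderate depth. They also proved that the numerical rank tends to one in two settings. For linear networks with random weights, the rate is the eigenvalue ratio $|\lambda_2/\lambda_1|$ of the aggregation matrix. For nonlinear networks with nonnegative weights, they showed that no layer increases the Hilbert distance to the dominant eigenvector, and that an activation such as tanh decreases it.

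The nonlinear result gives no collapse depth in terms of the graph alone. Since the activation only contracts, the natural strengthening would be that a nonnegative network collapses within a constant multiple of the depth needed by linear networks on the same graph. We disprove this strengthening and find the statement that replaces it.

Our contributions concern positive inputs, nonnegative weights, row-stochastic aggregation, and entrywise order-preserving subhomogeneous activations. Here $T$ is a bound on the uniform mixing time of the aggregation.

- We construct weighted directed graphs on which linear networks collapse exactly at depth $T$, while tanh networks can have numerical rank of order $N,\ N^{1/2},\ N^{1/4},\dots$ in successive groups of $T-1$ layers (Theorem 4.1). The graph and the network depend on the group considered.
- We prove that these exponents are optimal, whatever the width and the size of the weights (Theorem 3.3).
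- We obtain a delay of order $\log\log N$ for mean aggregation on dense unweighted undirected graphs (Theorem 4.2).
- We give a hard-tanh network whose numerical rank is close to one from the first layer, but whose effective rank stays near $\sqrt N$ for order $\log N$ layers. Linear networks on its graph collapse at depth two (Theorem 5.1).

## 2 Background

### 2.1 Positive Networks

Inequalities between arrays are entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of a set $S$, and $\Pi=\mathbf 1\mathbf 1^\top/N$, where $N\ge2$ is the number of nodes.

**Definition 2.1.** A *positive network* is a recursion
$$Z^{(l)}=A^{(l)}X^{(l-1)}W^{(l)},\qquad X^{(l)}=\sigma(Z^{(l)}),\qquad l\ge1,$$
with the following properties.

1. The input satisfies $X^{(0)}>0$, and every $A^{(l)}$ is row-stochastic.
2. Every $W^{(l)}$ is nonnegative and has no zero column. The widths are arbitrary.
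3. The activation $\sigma:(0,\infty)\to(0,\infty)$ acts entrywise, $\sigma(t)$ is nondecreasing, and $\sigma(t)/t$ is nonincreasing.

We call such a $\sigma$ *saturating* if also $t/(1+t)\le\sigma(t)\le\min\{t,1\}$.

This is the setting of Zhang et al. (2026, Lemma 5.2) with dominant eigenvector $\mathbf 1$. As they show, the constant vector is the only possible choice for a strictly subhomogeneous entrywise activation. Tanh, softsign $t/(1+t)$ and hard-tanh $\min\{t,1\}$ are saturating. ReLU and LeakyReLU act as the identity, so they give linear positive networks.

### 2.2 Rank Measures and Mixing

Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$, and let $p_i=s_i/\sum_js_j$. With the conventions of Zhang et al.,
$$\mathrm{NumRank}(X)=\frac{\sum_is_i^2}{s_1^2},\qquad \mathrm{StabRank}(X)=\frac1{\sum_ip_i^2},\qquad \mathrm{Erank}(X)=\exp\Big(-\sum_ip_i\log p_i\Big).$$

**Definition 2.2.** Let $T\ge2$. The aggregation is *$(T,Q)$-mixing* if for every $s\ge1$ there is a probability vector $\pi\ge\mathbf 1/Q$ such that
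$$\tfrac12\pi_{v'}\le\big(A^{(s+T-1)}\cdots A^{(s)}\big)_{vv'}\le\tfrac32\pi_{v'}\qquad\text{for all nodes }v,v'.$$

For a fixed matrix with stationary distribution $\pi$, this says that the usual uniform mixing time is at most $T$. The case $Q=N$ is that of uniform $\pi$. For mean aggregation on a connected undirected graph, one can take $Q=N^2$. For attention networks, the condition refers to the matrices realised in the forward pass.

For a rank measure $\mathrm R$, the *worst-case collapse depth* $L_{\mathrm R}(N,T)$ is the least $L$ such that every $(T,N)$-mixing positive network on $N$ nodes has $\mathrm R(X^{(l)})\le2$ for all $l\ge L$.

## 3 The Depth of Rank Collapse

### 3.1 Existing Guarantees

For $X>0$, set
$$\rho(X)=\max_j\frac{\max_vX_{vj}}{\min_vX_{vj}}.$$
Thus $\log\rho(X)$ is the largest Hilbert distance from a column to $\mathbf 1$. Part (i) of the next lemma is the nonexpansiveness shown by Zhang et al., and part (ii) is a form of the Kantorovich inequality. All proofs are in Appendix A.

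**Lemma 3.1.** *In a positive network:*

(i) $\rho(Z^{(l+1)})\le\rho(X^{(l)})\le\rho(Z^{(l)})$.

*For any $X>0$ with $N$ rows and $\rho=\rho(X)$:*

(ii) $\mathrm{NumRank}(X)\le(1+\rho)^2/(4\rho)$;

(iii) $\mathrm{StabRank}(X)\le\mathrm{Erank}(X)\le\big(1+N^{3/4}\sqrt{\rho-1}\big)^2$.

A linear positive network with $(T,Q)$-mixing aggregation has $\rho(X^{(T)})\le3$. Hence
$$\mathrm{NumRank}(X^{(l)})\le4/3\qquad\text{for all }l\ge T.\tag{1}$$
This is our baseline. For linear networks with signed weights, see Roth & Liebig (2023) and Roth (2026).

For nonlinear networks, Zhang et al. (2026, Appendix A.6) obtain convergence in two ways. One assumes that a product of one-layer contraction factors vanishes. The other assumes lower bounds on Jacobians along the trajectory, following Nussbaum (1990). Subhomogeneous networks have also been studied through their fixed points and growth rates (Avelin & Karlsson, 2022; Sittoni & Tudisco, 2024; Deidda et al., 2025). With signed weights, tanh is known to help preserve rank or prevent oversmoothing (Luan et al., 2019; Epping et al., 2024). We know of no earlier sharp comparison with (1) for nonnegative weights.

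### 3.2 A Comparison with Linear Propagation

Our main tool shows that, over any stretch of layers, the nonlinear network makes roughly at least half the progress of linear propagation. The length of the stretch and the widths do not enter.

**Lemma 3.2.** *In a positive network, fix $1\le s<t$, and put $Z=Z^{(s)}$ and $Y=A^{(t)}\cdots A^{(s+1)}Z$. Let $\overline z,\underline z$ and $\overline y,\underline y$ be the row vectors of column maxima and minima of $Z$ and $Y$.*

(a) *If $\overline z\le r\underline y$, or if $\overline y\le r\underline z$, then $\rho(Z^{(t)})\le r$.*

(b) $\rho(Z^{(t)})\le2\sqrt{\rho(Z)\rho(Y)}$.

(c) *If $\overline y-\underline y\le\delta(\overline z-\underline z)$ with $\delta\ge0$, then $\rho(Z^{(t)})-1\le\frac{1+\delta}2\big(\rho(Z)-1\big)$.*

Iterating (b), and then (c), gives a bound in two phases.

**Theorem 3.3.** *Consider a positive network with $(T,Q)$-mixing aggregation.*

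(i) *For every integer $k\ge1$ and every $l\ge1+k(T-1)$,*
$$\mathrm{NumRank}(X^{(l)})\le4\,Q^{2^{1-k}}.$$

(ii) *Let $l_0=T+(T-1)\lceil\log_2\log_2Q\rceil$. For every integer $j\ge0$ and every $l\ge l_0+jT$,*
$$\rho(X^{(l)})\le1+23\,(3/4)^j.$$

The theorem needs no differentiability, no strict contraction of single layers and no bound on the weights. Part (i) is much weaker than (1). We show next that its exponents cannot be lowered.

## 4 Saturating Activations Delay Collapse

### 4.1 The Exact Exponents

**Theorem 4.1.** *Let $\sigma$ be saturating, and let $N\ge2$, $T\ge2$ and $k\ge1$ be integers. There is a doubly stochastic $N\times N$ matrix $A$ with*
$$A^T=\Pi\qquad(\text{the }T\text{-th power of }A),$$
*and a positive network with activation $\sigma$, $A^{(l)}=A$ and $W^{(l)}=w_lI$, such that*
$$\mathrm{NumRank}(X^{(l)})\ge\frac{N^{2^{1-k}}}{10^6\,T^4}\qquad\text{for }1+k(T-1)\le l\le(k+1)(T-1).$$

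Here $\lambda_2(A)=0$. Every linear network on this graph, even with signed weights and inputs, has rank at most one from depth $T$ on. The depth ranges in the theorem cover all $l\ge T$, so Theorems 3.3 and 4.1 determine the largest numerical rank at every such depth within a factor $O(T^4)$. For fixed $T$, they give
$$L_{\mathrm{NumRank}}(N,T)=(T-1)\log_2\log_2N+O(1).\tag{2}$$

The construction sends a signal along a path of blocks of nodes. At the end of the path, almost all of the signal enters an exit block, from which it spreads over the graph. A small trace enters a second path. This trace is exactly at the equilibrium level, so linear propagation leaves no sign of it.

However, the trace arrives one layer before the rest of the graph is filled. A large weight at that layer saturates the exit block and lifts the trace to a comparable value. The trace then stands far above the background and serves as a new signal. This can be repeated if the fraction of nodes in each path is about the square root of the fraction in the previous one.

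Regions of doubly exponential sizes were used by Kozma (2007) to show that the spectral profile can overestimate mixing times by a factor $\log\log N$. Hermon (2016) linked such regions in series and gave each a shortcut to a large expander, which the walk misses after the edge weights are perturbed. Our graphs share this layout. In our setting the matrix stays fixed, and the delay comes from a map that contracts the Hilbert distance.

### 4.2 Undirected Graphs

The delay needs neither directed edges nor edge weights. Below, *mean aggregation* averages over a node and its neighbours. It is also the aggregation of a graph attention network with self-loops and zero attention vectors.

**Theorem 4.2.** *Let $\sigma$ be saturating, and let $m\ge2$, $k\ge1$ and $q\ge2^{21}$ be integers. Put $T=26m$ and $n=q^{7m\cdot20^k}$. There is a connected unweighted undirected graph with $n\le N\le2n$ nodes whose mean aggregation $A$, with stationary distribution $\pi$, has the following properties.*

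(i) *For all $v,v'$, we have $|(A^T)_{vv'}/\pi_{v'}-1|\le2^{20}/q$. In particular, $A$ is $(T,N^2)$-mixing.*

(ii) *There is a positive network with aggregation $A$, activation $\sigma$, weights $w_lI$ and width $K=q^{m-1}\ge N^{20^{-k-1}}$ such that*
$$\mathrm{NumRank}(X^{(l)})\ge K/4\qquad\text{for }1\le l\le kT/26.$$

For fixed $m$ and $k$, the numerical rank is a power of $N$ after $k/26$ mixing times. For fixed $m$ and $q$, it stays above a quarter of the width for order $T\log\log N$ layers, which is optimal by Theorem 3.3. If the same network uses ReLU in place of tanh, (1) shows that it has collapsed by depth $T$.

## 5 The Effective Rank Can Collapse Much Later

The numerical and effective ranks behave similarly in the experiments of Zhang et al. One might therefore expect (2) to hold for both. The next example rules this out, with weights close to the identity.

**Theorem 5.1.** *Let $N=4^r$ with $r\ge2$, and put $K=\sqrt N-1$. There is an unweighted directed graph on $N$ nodes, with loops allowed, whose neighbour-averaging matrix satisfies $A^2=\Pi$. On it there is a positive hard-tanh network of width $K$, with $W^{(l)}=w_lI$ and $1\le w_l\le12/11$, such that for every $l\ge1$,*
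$$\tfrac18\,16^{-l}\le\mathrm{NumRank}(X^{(l)})-1\le\tfrac12\,16^{-l},$$
$$\mathrm{StabRank}(X^{(l)})\ge\frac K{5\cdot16^l},\qquad \mathrm{Erank}(X^{(l)})\ge K^{\,1-2\cdot4^l/\sqrt K}.$$

For fixed $\gamma>0$, the effective rank is thus $(1-o(1))\sqrt N$ at all depths $1\le l\le(\frac18-\gamma)\log_2N$. The first display also shows that the convergence in Theorem 3.3(ii) cannot be made faster than geometric, even when $\lambda_2=0$.

Combined with Theorem 3.3, the example gives, for fixed $T\ge2$ and $N$ a power of four,
$$L_{\mathrm{Erank}}(N,T)=\Theta(\log N),\qquad L_{\mathrm{StabRank}}(N,T)=\Theta(\log N).\tag{3}$$

## 6 Conclusion

In a positive network with mixing aggregation, the activation cannot prevent rank collapse, but it can postpone it. For a fixed mixing time, the worst-case depth has order $\log\log N$ for the numerical rank, and order $\log N$ for the effective and stable ranks along powers of four. The nonlinear collapse theorem therefore cannot be strengthened to the depth or the spectral rate of the linear one. The exact exponents for undirected graphs, and the size of the delay on bounded-degree graphs, remain open.

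## A Proofs of the Main Results

### A.1 Proof of Lemma 3.1

(i) If $0<a\le b$, then $1\le\sigma(b)/\sigma(a)\le b/a$, so $\sigma$ does not increase $\rho$. A row-stochastic matrix keeps the entries of each column between its minimum and maximum. Finally, the inequalities $x_v\le rx_{v'}$ are preserved by nonnegative combinations of columns.

(ii) Let a column $x$ have entries in $[a,\rho a]$ and mean $\mu$. Averaging $(x_v-a)(\rho a-x_v)\ge0$ over $v$ gives
$$\frac{\|x\|_2^2}N\le(1+\rho)a\mu-\rho a^2\le\frac{(1+\rho)^2}{4\rho}\mu^2.$$
Sum over the columns and use $\|\Pi X\|_F=\|\Pi X\|_2\le\|X\|_2$.

(iii) By (ii), $\sum_{i\ge2}s_i^2\le(\rho-1)^2s_1^2$. Hence $\sum_{i\ge2}p_i\le\sqrt N(\rho-1)$. The Rényi entropies of orders $2$, $1$ and $1/2$ are in nondecreasing order, so
$$\mathrm{StabRank}(X)\le\mathrm{Erank}(X)\le\Big(\sum_i\sqrt{p_i}\Big)^2\le\Big(1+\sqrt{N\textstyle\sum_{i\ge2}p_i}\Big)^2.\qquad\square$$

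### A.2 Proof of Lemma 3.2

Hold all the matrices $A^{(l)}$ and $W^{(l)}$ fixed, set $\sigma(0)=0$, and let $\Phi$ be the map $Z^{(s)}\mapsto Z^{(t)}$. For use in (b), we allow each column of $Z$ to be either positive or zero.

Define row vectors by $a^{(s)}=\underline z$, $b^{(s)}=\overline z$ and
$$a^{(l+1)}=\sigma(a^{(l)})W^{(l+1)},\qquad b^{(l+1)}=\sigma(b^{(l)})W^{(l+1)}.$$
By monotonicity and row-stochasticity, $\mathbf 1a^{(l)}\le Z^{(l)}\le\mathbf 1b^{(l)}$. By induction, $a^{(l)}_j$ and $b^{(l)}_j$ are both positive or both zero.

Put $D(c)=\operatorname{diag}(\sigma(c_j)/c_j)$, with $0/0=0$. Since $\sigma(t)/t$ is nonincreasing,
$$D(b^{(l)})\le D(a^{(l)}),\qquad Z^{(l)}D(b^{(l)})\le\sigma(Z^{(l)})\le Z^{(l)}D(a^{(l)}).$$
Consider the products
$$U=D(b^{(s)})W^{(s+1)}\cdots D(b^{(t-1)})W^{(t)},\qquad V=D(a^{(s)})W^{(s+1)}\cdots D(a^{(t-1)})W^{(t)}.$$
Then $0\le U\le V$, $b^{(t)}=\overline zU$, $a^{(t)}=\underline zV$ and $YU\le\Phi(Z)\le YV$. The column maxima and minima $\overline x,\underline x$ of $\Phi(Z)$ therefore satisfy
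$$\underline yU\le\underline x\le\overline x\le\overline zU,\qquad \underline zV\le\underline x\le\overline x\le\overline yV.\tag{4}$$

(a) Under the first hypothesis, the first chain in (4) gives $\overline x\le r\underline x$. Under the second hypothesis, the second chain does.

(b) Let $r=\sqrt{\rho(Z)\rho(Y)}$. For every column $j$,
$$\frac{\overline z_j}{\underline y_j}\cdot\frac{\overline y_j}{\underline z_j}\le r^2,$$
so one of the two factors is at most $r$. Write $Z=Z'+Z''$, where $Z'$ keeps the columns whose first factor is at most $r$ and is zero in the others. The proof of (a) applies to $Z'$ and to $Z''$ separately.

The function $\sigma$ is subadditive, because $\sigma(t)/t$ is nonincreasing. Hence $\Phi$ is subadditive as well as monotone. For all $v,v',j$,
$$\Phi(Z)_{vj}\le\Phi(Z')_{vj}+\Phi(Z'')_{vj}\le r\big(\Phi(Z')_{v'j}+\Phi(Z'')_{v'j}\big)\le2r\,\Phi(Z)_{v'j}.$$

(c) Add the two bounds on $\overline x-\underline x$ given by (4). Using $\overline z\ge\underline y$ and $U\le V$, we get
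$$2(\overline x-\underline x)\le(\overline z-\underline y)U+(\overline y-\underline z)V\le(1+\delta)(\overline z-\underline z)V.$$
Finally, $(\overline z-\underline z)V\le(\rho(Z)-1)\,\underline zV\le(\rho(Z)-1)\,\underline x$. $\square$

### A.3 Proof of Theorem 3.3

Write $\rho_l=\rho(Z^{(l)})$, and apply Lemma 3.2 with $t=s+T-1$. Each column of $Z^{(s)}$ has the form $A^{(s)}x$ with $x>0$. The corresponding column of $Y$ is a product of $T$ aggregation matrices applied to $x$. Its entries thus lie between $\frac12\pi^\top x$ and $\frac32\pi^\top x$.

Since $\pi^\top x\ge\max_vx_v/Q$, part (a) with $s=1$ gives $\rho_T\le2Q$. Since $\rho(Y)\le3$, part (b) gives
$$\rho_{s+T-1}/12\le\sqrt{\rho_s/12}.$$
By induction, $\rho_{1+k(T-1)}\le12\,Q^{2^{1-k}}$. Statement (i) follows from Lemma 3.1 and $(1+\rho)^2/(4\rho)\le(\rho+3)/4$.

Taking $k=1+\lceil\log_2\log_2Q\rceil$ gives $\rho_{l_0}\le24$. A product of $T$ consecutive aggregation matrices is the average of $\mathbf 1\pi^\top$ and a row-stochastic matrix. So part (c) applies with $t=s+T$ and $\delta=1/2$, which proves (ii). $\square$

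### A.4 A Lemma on Travelling Signals

Both constructions of Section 4 have a hub and $K$ disjoint identical *arms*. Permuting the arms leaves $A$ unchanged. Each arm will carry one feature column.

**Lemma A.1.** *Let $A$ be row-stochastic with this symmetry, and let $\sigma$ be saturating. Let $F_l\subseteq C_l$, $0\le l\le L$, be nonempty subsets of one arm. Suppose that $\alpha_l>0$ and $\beta_l\ge0$ satisfy, for $1\le l\le L$,*
$$A\mathbf 1_{F_{l-1}}\ge\alpha_l\ \text{ on }F_l,\qquad A\mathbf 1_{C_{l-1}}\le\beta_l\ \text{ outside }C_l.$$
*Choose $t_1,\dots,t_L>0$ and $\eta_0\in(0,1]$. Put $c_0=1$, $c_l=\sigma(t_l)$ and*
$$\eta_l=\frac{1+t_l}{\alpha_l}\Big(\eta_{l-1}+\frac{\beta_l}{c_{l-1}}\Big).\tag{5}$$
*Then there is a positive network of width $K$ with weights $w_lI$ such that $\mathrm{NumRank}(X^{(l)})\ge K/4$ for every $l\le L$ with $\eta_l^2NK\le|F_l|$.*

*Proof.* Take $w_l=t_l/(\alpha_lc_{l-1})$ for $l\le L$, and $w_l=1$ afterwards. The column $x^{(0)}$ of the given arm equals $1$ on $F_0$ and $\eta_0$ elsewhere. The other columns are its copies under the symmetry. We claim that
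$$x^{(l)}\le1\ \text{ everywhere},\qquad x^{(l)}\ge c_l\ \text{ on }F_l,\qquad x^{(l)}\le\eta_lc_l\ \text{ outside }C_l.$$
This holds for $l=0$. In the inductive step, the first bound follows from $\sigma\le1$. On $F_l$, the preactivation is at least $w_l\alpha_lc_{l-1}=t_l$, which gives the second. Outside $C_l$, it is at most
$$w_l(\eta_{l-1}c_{l-1}+\beta_l)=\frac{t_l}{1+t_l}\eta_l\le c_l\eta_l,$$
and $\sigma(t)\le t$ gives the third.

Write $X^{(l)}=M+E$, where $M$ keeps each column on its own copy of $C_l$ and is zero elsewhere. The columns of $M$ have disjoint supports and a common norm $\nu\ge c_l\sqrt{|F_l|}$. If $\eta_l^2NK\le|F_l|$, then $\|E\|_2\le\eta_lc_l\sqrt{NK}\le\nu$. Hence $\|X^{(l)}\|_F^2\ge K\nu^2$ and $\|X^{(l)}\|_2\le2\nu$. $\square$

### A.5 Proof of Theorem 4.1 and of (2)

Put $m=T-1$ and $R=N^{2^{1-k}}$. If $R\le10^6T^4$, take $A=\Pi$, since the numerical rank is always at least one. Assume from now on that $R>10^6T^4$.

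**Sizes.** Define
$$n_0=1,\qquad n_j=\big\lceil\sqrt{12Nn_{j-1}}\,\big\rceil\quad(1\le j\le k-1),\qquad n_k=n_{k-1}.$$
Put $\mu_j=n_j/N$ and $\mu=\mu_k=\mu_{k-1}$. For $1\le j\le k-1$,
$$\sqrt{12\mu_{j-1}}\le\mu_j\le5\sqrt{\mu_{j-1}}.\tag{6}$$
The upper bound gives $\mu_j\le25N^{-2^{-j}}$ for $j\le k-1$, so every $\mu_j$ is at most $25/R$. The lower bound then gives $\mu_j\ge2\mu_{j-1}$ for $1\le j\le k-1$. Hence $\sum_{j=0}^k\mu_j\le3\mu$. Set
$$K=\Big\lfloor\frac1{2304\,T^4\mu}\Big\rfloor\ge\frac R{115200\,T^4}.$$

Each of the $K$ arms consists of blocks $B_{j,i}$ of size $(i+1)n_j$, for $0\le j\le k$ and $0\le i\le m$. The arms use at most $3KT^2\mu N<N$ nodes. The remaining nodes form one more block, the hub $H$.

**The matrix.** Columns of $A$ indexed by the same block will be equal, so it suffices to specify $A$ on block indicators. In each arm let $e_{j,i}=\mathbf 1_{B_{j,i}}$, and put $e_{k+1,0}=0$ and $\mu_{k+1}=0$. Define
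$$Ae_{j,i}=\frac{i+1}{i+2}\,e_{j,i+1}\qquad(0\le i\le m-2),\tag{7}$$
$$Ae_{j,m-1}=\frac mT(1-\mu_{j+1})\,e_{j,m}+m\mu_j\,e_{j+1,0},\tag{8}$$
$$Ae_{j,m}=\frac{T\mu_j}{1-\mu_{j+1}}\big(\mathbf 1-Ae_{j+1,0}\big).\tag{9}$$
The vector $Ae_{j+1,0}$ in (9) is zero or is already given by (7) or (8). Finally, define $A\mathbf 1_H$ by requiring $A\mathbf 1=\mathbf 1$.

The vectors in (7) and (8), over all blocks and arms, have disjoint supports and entries in $[0,1-1/T]$. So the vectors in (9) are nonnegative, and their total has entries at most $2TK\sum_j\mu_j\le6TK\mu\le1/T$. Therefore $A\mathbf 1_H\ge0$, and $A$ is row-stochastic.

The entries of the right sides of (7), (8) and (9) sum to $(i+1)n_j$, $mn_j$ and $Tn_j$, respectively. These are the sizes of the blocks on the left. By subtraction, the same holds for $H$. Hence $A$ is doubly stochastic.

**Exact mixing.** By (8) and (9),
$$A^2e_{j,m-1}=m\mu_j(\mathbf 1-Ae_{j+1,0})+m\mu_jAe_{j+1,0}=m\mu_j\mathbf 1.$$
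Together with (7), this shows that $A^Te_{j,i}$ is constant for $i\le m-1$. By (9), $A^Te_{j,m}$ is a multiple of $\mathbf 1-A^Te_{j+1,0}$, so it is constant too. By subtraction, so is $A^T\mathbf 1_H$. Thus every column of $A^T$ is constant and sums to one, which means $A^T=\Pi$.

**The signal.** We apply Lemma A.1 with $L=(k+1)m$. Take $F_{jm+i}=B_{j,i}$ for $0\le j\le k$ and $0\le i\le m-1$, and $F_L=B_{k,m}$. Take $C_l=F_l$, except that
$$C_{jm}=B_{j,0}\cup B_{j-1,m}\qquad(1\le j\le k).$$

Call the layers $jm<l\le(j+1)m$ *stage $j$*. Let $\alpha_l\le1$ be the coefficient of $\mathbf 1_{F_l}$ in (7) or (8). The product of the $\alpha_l$ over stage $j$ is $\mu_j$ if $j<k$, and $1/T$ if $j=k$. By (7)–(9), we may take $\beta_{jm+1}=2T\mu_{j-1}$ for $1\le j\le k$, and $\beta_l=0$ otherwise.

Choose $t_l=1$ when $m$ divides $l$, and $t_l=1/m$ otherwise. Then $c_{jm}\ge1/2$, and the product of the factors $1+t_l$ over a stage is at most $2e<6$.

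Take $\eta_0=\mu_0^2/2$. We claim that $\eta_{jm}\le4T\mu_{j-1}$ for $1\le j\le k$. For $j=1$, (5) gives $\eta_m\le3\mu_0$. If the claim holds for some $j\le k-1$, then (5) and (6) give
$$\eta_{(j+1)m}\le\frac6{\mu_j}\cdot8T\mu_{j-1}\le4T\mu_j.$$
Throughout stage $k$ we therefore have $\eta_l\le6T\cdot8T\mu$, and so
$$\eta_l^2NK\le2304\,T^4\mu^2NK\le\mu N=n_k\le|F_l|.$$
Lemma A.1 gives $\mathrm{NumRank}(X^{(l)})\ge K/4\ge R/(10^6T^4)$, which proves the theorem.

**Proof of (2).** Theorem 3.3(ii) with $j=7$ gives $\rho\le5$, and hence numerical rank below two. So $L_{\mathrm{NumRank}}\le l_0+7T$. Conversely, for large $N$, take the largest $k$ with $N^{2^{1-k}}>2\cdot10^6T^4$. For fixed $T$ we have $k=\log_2\log_2N-O(1)$, and the network above has numerical rank greater than two at depth $(k+1)(T-1)$. $\square$

### A.6 Proof of Theorem 4.2

**The graph.** Put $q_j=q^{20^{k-j}}$, so that $q_j=q_{j+1}^{20}$ and $n=q_0^{7m}$. The hub is a block $H$ of $n$ nodes. Each of the $K=q^{m-1}$ arms has *path blocks* $S_{j,i}$ and *link blocks* $R_j$, of sizes
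$$|S_{j,i}|=nq_j^{\,i-2m}\quad(0\le j\le k,\ 0\le i\le m),\qquad |R_j|=nq_j^{-7m}\quad(0\le j<k).$$
Every block is a clique. For each arm, we also join the following pairs of blocks completely:
$$S_{j,i}\sim S_{j,i+1},\qquad S_{j,m}\sim H,\qquad S_{j,m-2}\sim R_j,\qquad R_j\sim S_{j+1,0}.$$
An arm has at most $\sum_j2nq_j^{-m}\le4nq^{-m}$ nodes, so $n\le N\le(1+4/q)n\le2n$.

Degrees include the node itself, and $\pi$ is proportional to degree. Thus $\pi\ge\mathbf 1/N^2$, and
$$\pi(B)\ge|B||B'|/N^2\qquad\text{if the blocks }B,B'\text{ are equal or joined.}\tag{10}$$

**Mixing.** Nodes in the same block have the same closed neighbourhood. The random walk therefore induces a reversible chain $(Y_t)$ on the blocks. Put
$$h_t(B,B')=\Pr\nolimits_B(Y_t=B')/\pi(B').$$
For $t\ge1$, this equals $(A^t)_{vv'}/\pi_{v'}$ whenever $v\in B$ and $v'\in B'$. The function $h_t$ is symmetric, so it is at most both $1/\pi(B)$ and $1/\pi(B')$. Splitting at the first visit to $H$ gives
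$$h_t(B,B')\le\frac1{\pi(H)}+\frac{\Pr_B(Y_0,\dots,Y_t\ne H)}{\pi(B')}.\tag{11}$$

First let $B=S_{j,i}$ and $B'=S_{j',i'}$, in any arms. By symmetry assume $j\le j'$. Then (10) gives $\pi(B')\ge q_j^{-4m}/4$.

Consider the walk while it remains in the path $S_{j,0},\dots,S_{j,m}$. Call a step *forward* if it goes to the next block of the path, or from $S_{j,m}$ to $H$. The forward block is at least $q_j$ times larger than the current one. So each step holds or goes backward with probability at most $2/q_j$. Each step enters a link with probability at most $2q_j^{-7m}/q_j^{-2m}=2q_j^{-5m}$.

A walk that stays in this path for $11m$ steps must hold or go backward at least $5m$ times. Hence, for $t\ge11m$,
$$\Pr\nolimits_B(Y_0,\dots,Y_t\ne H)\le22m\,q_j^{-5m}+2^{11m}(2/q_j)^{5m}\le2^{17m}q_j^{-5m}.$$
By (10) and (11),
$$h_t(B,B')\le\Gamma:=(1+4/q)^2+4(2^{17}/q)^m\qquad(t\ge11m).$$
This bound also holds if either block is $H$.

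Now start from a link $R_j$, and write $S=S_{j+1,0}$. The walk holds with probability at most $|R_j|/|S|$, and otherwise it enters a path block. The event that it holds twice contributes to $h_t(R_j,B')$ at most
$$\frac{|R_j|^2}{|S|^2}\cdot\frac1{\pi(R_j)}\le\frac{N^2|R_j|}{|S|^3}\le4q_j^{-7m}q_{j+1}^{6m}\le\frac4q.$$
Thus $h_t(R_j,B')$ exceeds by at most $4/q$ the maximum of $h_{t-s}(B,B')$ over path blocks $B$ and $s\in\{1,2\}$.

Apply this estimate in each argument of $h_t$ in turn. For $t=13m\ge11m+4$ and all blocks,
$$h_t(B,B')\le\Gamma+8/q\le1+\delta,\qquad\delta:=2^{20}/q.$$
It follows that $\sum_{B'}\pi(B')(h_t(B,B')-1)^2\le\delta$ for every $B$. Moreover,
$$h_{2t}(B,B'')-1=\sum_{B'}\pi(B')\big(h_t(B,B')-1\big)\big(h_t(B'',B')-1\big).$$
The Cauchy–Schwarz inequality gives $|h_{26m}-1|\le\delta$, which is (i).

**The signal.** We apply Lemma A.1 with $L=km$ and all $t_l=1$, so that $c_l\ge1/2$. For $0\le j<k$, put
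$$F_{jm+i}=S_{j,i}\quad(0\le i\le m-2),\qquad F_{jm+m-1}=R_j,$$
and put $F_{km}=S_{k,0}$. The blocks of one arm form a tree. Let $C_l$ be the union of those at distance at most $l$ from $S_{0,0}$ in this tree. The block $S_{j,i}$ is at distance $jm+i$, and $F_l$ is at distance $l$.

Fix $j<k$ and consider the layers $jm<l\le(j+1)m$. A node outside $C_l$ with a neighbour in $C_{l-1}$ must belong to $H$. Its neighbours in $C_{l-1}$ lie in the blocks $S_{j',m}$ with $j'<j$. We may therefore take
$$\beta_l=2q_j^{-20m}\ge\sum_{j'<j}q_{j'}^{-m}.$$

For $1\le i\le m-2$, a node of $S_{j,i}$ has degree at most $4|S_{j,i+1}|$. So we may take $\alpha_l=1/(4q_j^2)$ for the first $m-2$ of these layers. For the last two, the degree bound $2n$ allows $\alpha_l=q_j^{-2m}/2$ and $\alpha_l=q_j^{-7m}/2$, respectively. Each factor $2/\alpha_l$ is at least one, and their product is at most $8^mq_j^{11m}\le q_j^{12m}$.

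Take $\eta_0=q_0^{-20m}$. If $\eta_{jm}\le q_j^{-20m}$, then (5) gives, throughout these layers,
$$\eta_l\le q_j^{12m}(1+4m)\,q_j^{-20m}\le q_j^{-7m}.$$
In particular $\eta_{(j+1)m}\le q_j^{-m}=q_{j+1}^{-20m}$, so the bound holds for every $j<k$ by induction. Consequently,
$$\eta_l^2NK\le2nq_j^{-14m}q^{m-1}\le nq_j^{-7m}\le|F_l|,$$
and Lemma A.1 gives the rank bound in (ii). Finally, $N\le n^{10/7}$ gives
$$K\ge q^{m/2}=n^{1/(14\cdot20^k)}\ge N^{20^{-k-1}}.\qquad\square$$

### A.7 Proof of Theorem 5.1 and of (3)

**The graph.** Let $G=\mathbb F_2^r$, and take $G\times G$ as the node set. The node $(a,b)$ averages over all nodes $(c,c')$ with $c+c'\in\{a,b\}$. That is,
$$(Ax)(a,b)=\frac{g(a)+g(b)}2,\qquad g(a)=\frac1{|G|}\sum_{c\in G}x(c,a+c).$$
This formula also holds when $a=b$. The matrix $A$ sends a function of one coordinate to its mean, and $g$ has the same mean as $x$. Hence $A^2=\Pi$.

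**The features.** Index the columns by the $K$ nontrivial characters $\chi:G\to\{\pm1\}$. Put $f_\chi(a,b)=(\chi(a)+\chi(b))/2$. The matrix $A$ annihilates $\chi(a)$ and $\chi(b)$, and it sends $\chi(a+b)$ to $f_\chi$. Let
$$\varepsilon_l=\frac3{2\cdot4^l+1},\qquad\text{so that}\qquad\varepsilon_1=\frac13,\qquad\varepsilon_{l+1}=\frac{\varepsilon_l}{4-\varepsilon_l}.$$
Take the input columns $1-\chi(a+b)/3$, and the weights $w_1=1$ and $w_{l+1}=4/(4-\varepsilon_l)$.

We claim that column $\chi$ of $Z^{(l)}$ is $1-\varepsilon_lf_\chi$. This holds for $l=1$. Suppose that it holds for $l$. Since $f_\chi$ takes values in $\{-1,0,1\}$, column $\chi$ of $X^{(l)}$ is
$$\min\{1-\varepsilon_lf_\chi,1\}=1-\frac{\varepsilon_l}4\big(1+\chi(a)+\chi(b)+\chi(a+b)\big).\tag{12}$$
Applying $w_{l+1}A$ gives $1-\varepsilon_{l+1}f_\chi$, as claimed.

**The singular values.** The $3K$ functions $\chi(a)$, $\chi(b)$ and $\chi(a+b)$ are distinct nontrivial characters of $G\times G$. By (12) and orthogonality,
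$$\frac1NX^{(l)\top}X^{(l)}=\Big(1-\frac{\varepsilon_l}4\Big)^2J+\frac{3\varepsilon_l^2}{16}I,$$
where $J$ is the $K\times K$ all-ones matrix. Thus $s_2=\dots=s_K$, and $\xi=s_1/s_2$ satisfies $\xi^2=1+K/(3\varepsilon_{l+1}^2)$. Since $\frac83\cdot4^l\le1/\varepsilon_{l+1}\le3\cdot4^l$,
$$2K\cdot16^l\le\xi^2\le4K\cdot16^l.$$
The bounds on the numerical and stable ranks now follow from
$$\mathrm{NumRank}(X^{(l)})=1+\frac{K-1}{\xi^2},\qquad \mathrm{StabRank}(X^{(l)})=\frac{(\xi+K-1)^2}{\xi^2+K-1}.$$
Also $p_1\le\xi/K\le2\cdot4^l/\sqrt K$, and $p_i\le1/K$ for $i\ge2$. The entropy of $(p_i)$ is therefore at least $(1-p_1)\log K$, which gives the bound on the effective rank.

**Proof of (3).** The example is $(T,N)$-mixing for every $T\ge2$. Its stable rank, and hence its effective rank, exceeds two whenever $16^l<K/10$. Conversely, Theorem 3.3(ii) gives $\rho(X^{(l)})-1\le N^{-3/2}/9$ after $O(T\log N)$ layers. Both ranks are then at most $16/9$ by Lemma 3.1(iii). $\square$

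## B Limitations

Our lower bounds are worst-case constructions. They make no claim about trained networks or their accuracy. The graphs are dense or have unbounded degrees. In Section 4, the weights depend on the layer, and both the weights and the ratios between input entries can be polynomially large in $N$.

The exact exponents are proved for weighted directed graphs. For undirected graphs, we match only the order of the collapse depth. The lower bound for the effective and stable ranks uses the corner of hard-tanh, and we do not prove it for tanh.
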